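# Shattering, Partial Orders and Growth Rates for Ranking Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sauer's lemma bounds the number of labelings in a class through the sets it shatters, whereas much less is known about the number of rankings. In this paper, we relate this number to the sets shattered by the upper level sets, or cuts, of the rankings. We prove that partial orders are extremal up to an exponential factor. Every class of rankings of $N$ points has at most $C^N$ times as many members as some partial order, all of whose antichains are shattered, has linear extensions; here $C$ is absolute. If the cuts have VC-dimension $d$, the largest number of tie-free rankings is $((\kappa+o(1))d)^N$ as $d,N/d\to\infty$, where $2.08<\kappa<3.30$. The lower bound shows that the exponential factor is necessary. For $m,d\le n$, we further determine the largest $(m,n)$-th bipartite rank-shatter coefficient within a factor $e^{O(\min\{n,md\})}$.

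## 1 Introduction

Counting the behaviors of a class on a finite sample is one of the basic methods of learning theory. For classification, Sauer's lemma gives the largest count under a given VC-dimension [Sauer, 1972]. A stronger form identifies the extremal classes: every set family can be replaced by a downward closed family of the same size that shatters no new set [Alon, 1983; Frankl, 1983; Pajor, 1985].

For bipartite ranking, the corresponding count is the rank-shatter coefficient $r(\mathcal H,m,n)$. Gao and Zhou [2013] proved that uniform convergence holds for the bipartite ranking loss if
$$G(m,n)=\Big(\frac1m+\frac1n\Big)\ln r(\mathcal H,2m,2n)\to0,$$
and asked about the converse. For this loss, uniform convergence amounts to a finite *cut dimension* $d$, the VC-dimension of the upper level sets. Behind their question, therefore, lies an extremal problem: how many rankings can a class realize, given the sets that its cuts shatter?

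In this paper, we give three answers.

- **Arbitrary shattering constraints.** On $N$ points, the linear extensions of a suitable partial order come within a factor $C^N$ of the maximum, for an absolute constant $C$ (Theorem 3). This is our main result. Partial orders thus take the role that downward closed families have in classification.
- **Tie-free rankings.** Under cut dimension $d$, the maximum is at most $(\kappa d)^N$, and it equals $((\kappa+o(1))d)^N$ as $d,N/d\to\infty$. The constant satisfies $9^{1/3}\le\kappa\le2\sqrt e$ (Theorem 4). Partial orders reach at most $d^N$, so the factor $C^N$ cannot be removed.
- **Rank-shatter coefficients.** For $m,d\le n$, the maximum under cut dimension $d$ is $\Theta(md/n)^{m+n}$ if $n\le md$, and $\Theta(n/(md))^{2md}$ if $n\ge md$ (Theorem 2).

In particular, uniform convergence for the bipartite ranking loss implies $G(n,n)\le8\ln d+O(1)$. This is best possible up to the additive constant, and $G(n,n)$ need not tend to zero.

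Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 treats the rank-shatter coefficient. Section 5 proves the results on partial orders and on $\kappa$, and Section 6 concludes.

## 2 Related Work

Agarwal et al. [2005] introduced the rank-shatter coefficient, and Agarwal and Roth [2005] used it to study learnability. Classes of finite cut dimension are known as VC-major classes [Dudley, 1987]. Applying Sauer's lemma row by row, as is done for general classes on product spaces [Coregliano and Malliaris, 2024; Holzman *et al.*, 2026], gives $\ln r(\mathcal H,n,n)=O(nd\ln(en/d))$ for $d\le n$. We show that the true maximum is $2n\ln d+O(n)$.

Raz [2000] and Cibulka and Kynčl [2012] counted permutations under the weaker hypothesis that no $d+1$ points appear in all orders. The maximum is then exponential for $d=2$ and slightly superexponential for each fixed $d\ge3$. Johnson et al. [2013] counted maximal chains in set families of a given size. Estimating the number of linear extensions by volumes goes back to Stanley [1986] and Kahn and Kim [1995].

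The closest general tools are the covering bounds in terms of scale-sensitive dimension [Alon *et al.*, 1997; Rudelson and Vershynin, 2006]. A bound $(Cd)^N$ with an unspecified constant can be extracted from the latter work by a volume argument, although we have not seen it stated. The new content of Theorem 4 is thus the limit and the bounds on $\kappa$.

The covering step in Theorem 3 follows the multiscale approach of Rudelson and Vershynin and uses a halving argument of Alon et al. [2021]. Its new ingredient is an exchange argument that gives each point its own scale. Theorem 1 builds on the density bound for one-inclusion graphs [Haussler *et al.*, 1994; Haussler, 1995]. We know of no earlier comparison between arbitrary classes of rankings and partial orders of the kind given in Theorem 3.

## 3 Background

Let $\mathcal H$ be a nonempty class of real-valued functions on an instance space $\mathcal X$. We take $\mathcal X$ to be countable to avoid questions of measurability. The bipartite ranking loss is
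$$c(h,x^+,x^-)=I[h(x^+)<h(x^-)]+I[h(x^+)=h(x^-)]/2.$$
The coefficient $r(\mathcal H,m,n)$ is the largest number of matrices $[c(h,x_i^+,x_j^-)]_{ij}$, $h\in\mathcal H$, on $m$ positive and $n$ negative instances.

Write $R(h)$ for the expected loss under $\mathcal D_+\times\mathcal D_-$, and $\hat R(h)$ for the average entry of the matrix on i.i.d. samples. *Ranking uniform convergence* means that $E\sup_h|R(h)-\hat R(h)|\to0$ as $m,n\to\infty$, uniformly over $\mathcal D_+$ and $\mathcal D_-$.

The *ranking* of a finite set $V$ by $h$ is the order that $h$ induces on $V$, with ties allowed.

**Definition 1** *The cuts of $\mathcal H$ are the sets $\{h\ge t\}$ and $\{h>t\}$ for $h\in\mathcal H$ and $t\in\mathbb R$. A finite set is shattered if each of its subsets is its intersection with some cut. The cut dimension is the supremum of the sizes of shattered sets.*

Singletons are always shattered, so the cut dimension is at least one. We denote by $\mathcal M_d$ the class of functions on $\mathbb N\times[d]$ that are nondecreasing along each column $\mathbb N\times\{j\}$. It has cut dimension $d$, since a row is shattered and two points of one column are not.

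The following observation uses only standard arguments.

**Proposition 1** *For the bipartite ranking loss, ranking uniform convergence holds if and only if the cut dimension is finite.*

**Proof** With one instance fixed, the loss is an average of two indicators of cuts or of their complements. Replacing one distribution at a time by its empirical measure gives
$$|R(h)-\hat R(h)|\le\sup_A|\mathcal D_+(A)-\hat{\mathcal D}_+(A)|+\sup_A|\mathcal D_-(A)-\hat{\mathcal D}_-(A)|,$$
where $A$ ranges over cuts. The VC theorem [Vapnik, 1998] proves sufficiency.

Conversely, let $\mathcal D_+$ and $\mathcal D_-$ be uniform on the two halves of a shattered set of size $2k$, where $k>m,n$. Some $h$ has a cut selecting exactly the sampled positives and the unsampled negatives. Then $\hat R(h)=0$ and $R(h)\ge(1-m/k)(1-n/k)$, which tends to one as $k\to\infty$. ■

We use two known facts. First, Sauer's lemma says that a family of VC-dimension at most $d$ on $N$ points has at most $\sum_{i\le d}\binom Ni$ members. If $\beta(p)$ denotes the binary entropy, in bits, of $\min\{p,1/2\}$, then
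$$\sum_{i\le pN}\binom Ni\le2^{N\beta(p)}\qquad\text{and}\qquad\beta(p)\le2\sqrt p.\tag{1}$$

Second, call two sets differing in one point an *edge*. A finite family $\mathcal F$ of VC-dimension at most $d$ has at most $d|\mathcal F|$ edges [Haussler *et al.*, 1994]. For weights $p\ge0$ on $\mathcal F$, applying this to $\{A:p(A)>t\}$ and integrating over $t\ge0$ gives
$$\sum_{\text{edges }\{A,B\}}\min\{p(A),p(B)\}\le d\sum_{A\in\mathcal F}p(A).\tag{2}$$

## 4 Cut Dimension and Rank-Shatter Coefficient

In this section, we first count functions with finitely many values and then pass to rank matrices. Let $L(N,q,d)$ be the largest size of a class of functions from $N$ points to $\{0,\dots,q\}$ with cut dimension at most $d$.

**Theorem 1** *For positive integers $N,q,d$ and $s=\min\{N,qd\}$, we have*
$$L(N,q,d)\le\binom{N+4qd}{N}\quad\text{and}\quad L(N,q,d)\le13^s\binom{N+qd}{N}.$$
*If $d\le N$, then also $L(N,q,d)\ge6^{-s}\binom{N+qd}{N}$.*

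**Proof** Let $\mathcal F$ be the family of cuts of such a class on $V$, and put $D=qd$. Enlarge the class to
$$K=\big\{f:V\to\{0,\dots,q\}\ :\ \{f\ge j\}\in\mathcal F\text{ for all }j\in[q]\big\}.$$
Let $K_i$ consist of the restrictions of members of $K$ to $V\setminus\{i\}$. Then $|K_i|\le L(N-1,q,d)$.

Fix $g\in K_i$ and write $B_j=\{g\ge j\}$. The value $v$ at $i$ extends $g$ to a member of $K$ exactly when

- $B_j\cup\{i\}\in\mathcal F$ for $1\le j\le v$, and
- $B_j\in\mathcal F$ for $v<j\le q$.

The first condition survives decreasing $v$, and the second survives increasing $v$. Hence the admissible values form an interval $\{a,\dots,a+\ell-1\}$, where $\ell=\ell_i(g)$.

For $1\le t<\ell$, exactly $t$ of these extensions have the set $B_{a+t}$ at level $a+t$. The other $\ell-t$ have $B_{a+t}\cup\{i\}$. Note that $\sum_t\min\{t,\ell-t\}=\lfloor\ell^2/4\rfloor$.

Apply Eq. (2) to $p_j(A)=|\{f\in K:\{f\ge j\}=A\}|$ and sum over $j\in[q]$. A minimum of sums is at least the sum of the minima, so
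$$\sum_{i\in V}\sum_{g\in K_i}\lfloor\ell_i(g)^2/4\rfloor\le D|K|.$$
We have $\sum_g\ell_i(g)=|K|$, and therefore $\sum_g\ell_i(g)^2\ge|K|^2/|K_i|$. Since $\lfloor\ell^2/4\rfloor$ is at least both $\ell(\ell-1)/4$ and $\ell-1$, we obtain
$$\sum_i\Big(\frac{|K|}{|K_i|}-1\Big)\le4D,\qquad\sum_i\Big(1-\frac{|K_i|}{|K|}\Big)\le D.$$

Take the smallest term in each sum. The ratio $L(N,q,d)/L(N-1,q,d)$ is then at most $1+4D/N$, and it is at most $N/(N-D)$ when $N>D$. Starting from $L(0,q,d)=1$, the first estimate gives
$$L(N,q,d)\le\binom{N+4D}{N}\le4^N\binom{N+D}{N}.$$
For $N>D$, we use the first estimate up to $D$ and the second afterwards:
$$L(N,q,d)\le\binom{5D}{D}\binom ND\le13^D\binom{N+D}{N}.$$

For the lower bound, restrict $\mathcal M_d$ to columns of nearly equal sizes $N_j$ with sum $N$. This gives $\prod_j\binom{N_j+q}{q}$ functions. If $N\ge D$, then $N_j+q\ge N/d$, and the product is at least $(N/D)^D$. If $N\le D$, then $N_j\le2N/d$, and the product is at least $((1+D/N)/2)^N$. In both cases, $\binom{N+D}{s}\le(e(N+D)/s)^s$ and $2e<6$ give the claim. ■

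**Theorem 2** *Let $m\le n$, and let $\mathcal H$ have cut dimension at most $d$. Then*
$$r(\mathcal H,m,n)\le\begin{cases}(25md/n)^{m+n}&\text{if }n\le md,\\ (71n/(md))^{2md}&\text{if }n\ge md.\end{cases}$$
*If also $d\le n$, then*
$$r(\mathcal M_d,m,n)\ge\begin{cases}(md/(30n))^{m+n}&\text{if }n\le md,\\ (n/(2md))^{2md}&\text{if }n\ge md.\end{cases}$$

**Proof** On the sample points, replace $h$ by
$$f(x)=\sum_{i=1}^m\big(I[h(x)\ge h(x_i^+)]+I[h(x)>h(x_i^+)]\big).$$
This is a nondecreasing function of $h$, so it creates no new cuts. It takes values in $\{0,\dots,2m\}$ and has the same matrix as $h$. Hence $r(\mathcal H,m,n)\le L(m+n,2m,d)$. The two upper bounds of Theorem 1 give $(9e\,md/n)^{m+n}$ and $(26e\,n/(md))^{2md}$ in the respective cases.

For the first lower bound, we may assume $md>30n$, and hence $d>30$. Put $b=\lceil4n/d\rceil\le5n/d\le m$. Split the positives and the negatives into $b$ groups each, as evenly as possible and with larger groups first. Their sizes satisfy
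$$md/(10n)\le m_j\le n_j,\qquad m_j+n_j\le d.$$
Place the two $j$-th groups in row $j$. The class $\mathcal M_d$ can order each row independently.

In row $j$, order the positives arbitrarily, and consider the $m_j$ gaps directly above them. Put the first $m_j$ negatives into distinct gaps and the others into arbitrary gaps. The matrix determines all these choices, whose number is
$$(m_j!)^2m_j^{n_j-m_j}\ge(m_j/e)^{m_j+n_j}.$$
Multiplying over $j$ proves the bound, since $10e<30$.

For the second lower bound, put $\ell=\lfloor n/(2md)\rfloor$. In each column, take $2m$ successive segments of $\ell$ negatives, and fill any unused sample positions arbitrarily. Give score $j$ to an initial part of segment $j$, and score $j+1$ to the rest of it. Place $x_i^+$ in the first column, between segments $2i-1$ and $2i$, with score $2i$. The $i$-th row of the matrix determines the breakpoints of these two segments in every column. Hence there are at least $(\ell+1)^{2md}$ matrices. ■

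This theorem shows how much of a converse the condition of Gao and Zhou admits.

**Corollary 1** *If ranking uniform convergence holds for the bipartite ranking loss, then $G(n,n)\le8\ln(25d)$ for all $n$, where $d$ is the cut dimension. For every $d\ge2$, there is a tie-free class of cut dimension $d$ for which $\liminf_nG(n,n)$ is positive and at least $8\ln d-O(1)$.*

**Proof** The first claim follows from Proposition 1 and Theorem 2. For the second, take the injective members of $\mathcal M_d$, and put $k=\lfloor d/2\rfloor$ positives and $k$ negatives in each row. The $2(k!)^2$ alternating orders of a row have distinct matrices. Therefore $\liminf_nG(n,n)\ge(4/k)\ln(2(k!)^2)$. ■

## 5 Rankings and Partial Orders

Section 5.1 proves that partial orders are extremal up to an exponential factor under every shattering constraint. Section 5.2 studies the optimal base under a bound on the cut dimension, and shows that this factor is needed.

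### 5.1 Partial Orders Are Nearly Extremal

We start with the halving argument of Alon et al. [2021], and include its proof for completeness. A class $\mathcal C\subseteq\{0,1,*\}^N$ shatters a set of coordinates if it realizes every binary pattern there.

**Lemma 1** *Suppose that a nonempty $\mathcal C\subseteq\{0,1,*\}^N$ shatters no set of size greater than $pN$. Then there are at most $2^{N\beta(\beta(p))}$ binary vectors such that each $z\in\mathcal C$ agrees with one of them wherever $z_i\ne*$.*

**Proof** Let $\sigma(\mathcal C')$ count the sets shattered by a subclass $\mathcal C'$, with $\sigma(\emptyset)=0$. Then
$$\sigma(\mathcal C')\ge\sigma(\mathcal C'_{i=0})+\sigma(\mathcal C'_{i=1}).$$
Indeed, neither subclass on the right shatters a set containing $i$, and if both shatter $T$, then $\mathcal C'$ also shatters $T\cup\{i\}$.

Given $z$, scan the coordinates, starting with $\mathcal C'=\mathcal C$. At coordinate $i$, guess the label $y$ with the larger $\sigma(\mathcal C'_{i=y})$, breaking ties toward zero. If $z_i=1-y$, write $1-y$ and replace $\mathcal C'$ by $\mathcal C'_{i=1-y}$. Otherwise, write $y$ and keep $\mathcal C'$.

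Each replacement at least halves $\sigma$ and retains $z$. By Eq. (1), there are at most $N\beta(p)$ replacements. Their positions determine the written vector, so Eq. (1) bounds the number of such vectors. ■

Write $\mathrm{ext}(P)$ for the number of linear extensions of a partial order $P$. Our main result is as follows.

**Theorem 3** *There is an absolute constant $C$ with the following property. For every class $\mathcal H$ and every set $V$ of $N$ instances, there is a partial order $P$ on $V$ such that*

1. *every antichain of $P$ is shattered by the cuts of $\mathcal H$, and*
2. *$\mathcal H$ induces at most $C^N\mathrm{ext}(P)$ rankings of $V$, with ties allowed.*

**Proof** Let $K$ consist of all $f:V\to\{0,\dots,N\}$ whose upper level sets are intersections of $V$ with cuts of $\mathcal H$. The ranking by $h$ is represented in $K$ by $f(i)=|\{i'\in V:h(i')<h(i)\}|$. It therefore suffices to bound $|K|$.

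A *gap system* on $S\subseteq V$ consists of integers $0\le a_i<b_i\le N$, $i\in S$, with the following property: for every $T\subseteq S$, some $f\in K$ satisfies
$$f(i)\ge b_i\ \text{ for }i\in T,\qquad f(i)\le a_i\ \text{ for }i\in S\setminus T.$$
A gap system restricts to every subset of $S$. Each singleton has the gap system $(0,N)$, because $K$ contains the constants.

A *layout* is a partition of $V$ into nonempty parts $S_1,\dots,S_k$, with a gap system on each part. For $i\in S_j$, put
$$x_i=|S_j|(b_i-a_i)/N.$$
There are finitely many layouts. Fix one that maximizes $\prod_ix_i$.

*Step 1: the partial order.* Let $i\prec i'$ if $i$ lies in an earlier part than $i'$, or if they lie in the same part and $b_i\le a_{i'}$. This defines a partial order $P$.

An antichain lies in one part and satisfies $\max a_i<\min b_i$. With $t=\min b_i$, the gap system shows that the sets $\{f\ge t\}$, $f\in K$, shatter it. This proves the first assertion.

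Consider a part $S_j$ of size $s$. Every point of the box $\prod_{i\in S_j}(a_i,b_i)$ with distinct coordinates induces a linear extension on $S_j$. Each linear order occupies volume $N^s/s!$ in $[0,N]^s$. So this part has at least $s!\prod_{i\in S_j}((b_i-a_i)/N)$ linear extensions. Multiplying over the parts and using $s!\ge(s/e)^s$ gives
$$\mathrm{ext}(P)\ge e^{-N}\prod_ix_i.\tag{3}$$

*Step 2: the exchange argument.* Let $t>0$, and suppose that a nonempty set $S$ has a gap system with $b_i'-a_i'\ge tx_i$ for all $i\in S$. We claim that
$$|S|\le eN/t.\tag{4}$$

Remove the points of $S$ from their parts, and make $S$ a new part with this gap system. For $i\in S$, the value $x_i$ is multiplied by at least $t|S|/N$. If an old part of size $s$ loses $u<s$ points, the product over its remaining points is multiplied by
$$(1-u/s)^{s-u}\ge e^{-u}.$$
Thus the whole product is multiplied by at least $(t|S|/(eN))^{|S|}$, and maximality proves Eq. (4). Applying Eq. (4) to a singleton with $t=N/x_i$ also gives $x_i\ge1/e$.

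*Step 3: covering $K$.* A *box of scale $t$* is a product of closed real intervals of lengths $tx_i$. Consider the members of $K$ in a box of scale $3t$. Label each coordinate of such a member by $0$ if it is in the lowest third of its interval, by $1$ if it is in the highest third, and by $*$ otherwise.

Suppose that these partial labelings shatter $S$. For $i\in S$, let $a_i'$ be the largest element of $\{0,\dots,N\}$ in the lowest third, and let $b_i'$ be the smallest one in the highest third. This is a gap system with $b_i'-a_i'\ge tx_i$, so $|S|\le eN/t$.

Apply Lemma 1 with $p=e/t$. Agreement with a given binary vector confines each coordinate to the lower or the upper two thirds of its interval. Hence the members of $K$ in our box are covered by at most $2^{N\beta(\beta(e/t))}$ boxes of scale $2t$.

Put $t_j=(3/2)^j$, so that $2t_{j+1}=3t_j$. For large $J$, one box of scale $3t_J$ contains $K$. Refine successively for $j=J,\dots,0$. This covers $K$ by at most $2^{C_0N}$ boxes of scale $2$, where Eq. (1) gives
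$$C_0=\sum_{j\ge0}\beta(\beta(e/t_j))\le2\sqrt2\sum_{j\ge0}(e/t_j)^{1/4}<\infty.$$
Since $x_i\ge1/e$, each final box contains at most $\prod_i(2x_i+1)\le(2+e)^N\prod_ix_i$ integer points. Together with Eq. (3), this proves the second assertion with $C=2^{C_0}e(2+e)$. ■

The cuts of the linear extensions of $P$ shatter no comparable pair, so they shatter only antichains. This yields the following.

**Corollary 2** *Let $\Delta$ be a downward closed family on $N$ points containing all singletons. Let $E(\Delta)$ be the largest $\mathrm{ext}(P)$ over partial orders whose antichains all belong to $\Delta$. Then the largest number of rankings in a class that shatters only members of $\Delta$ lies between $E(\Delta)$ and $C^NE(\Delta)$.*

### 5.2 The Optimal Base

Let $M(N,d)$ be the largest number of tie-free rankings of $N$ points in a class of cut dimension at most $d$. Equivalently, it is the largest number of maximal chains from $\emptyset$ to $[N]$, adding one point at a time, in a family of VC-dimension at most $d$. Define
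$$\kappa=\sup_{N,d\ge1}M(N,d)^{1/N}/d.$$

By Dilworth's theorem, a partial order with no antichain larger than $d$ is a union of $d$ chains, so it has at most $d^N$ linear extensions. Hence $\kappa\le C$ for every constant $C$ that is valid in Theorem 3. The next example shows that general classes exceed partial orders by an exponential factor.

**Example 1** *For every $0<a<9^{1/3}$, there exist $N$, $d$ and a family of VC-dimension at most $d$ on $N$ points with at least $(ad)^N$ maximal chains.*

**Proof** For $z\in\{0,1\}^3$, let $u(z)$ count the changes between consecutive entries of $(z_1,z_2,z_3,0)$. Let $v(z)$ count those of $(1,z_1,z_2,z_3)$. Fix $\eta\in(0,1)$ and a large integer $\lambda$, and set
$$V=[\lambda^2]\times[3],\quad N=3\lambda^2,\quad b=\lceil3(1+\eta)\lambda/2\rceil,\quad d=2b+3.$$
For $A\subseteq V$, let $A_g\in\{0,1\}^3$ be its indicator on the group $\{g\}\times[3]$. Let $\mathcal F$ contain $A$ if, for some $k\in\{0,\dots,\lambda^2\}$,
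$$\sum_{g\le k}v(A_g)\le b\quad\text{and}\quad\sum_{g>k}u(A_g)\le b.\tag{5}$$

*The dimension.* Let $|T|=2b+4$. Take the least $k_0$ such that the first $k_0$ groups contain at least $b+1$ points of $T$. They contain at most $b+3$, so the other groups also contain at least $b+1$.

In each group $g\le k_0$, label the points of $T$ alternately, starting with $0$. In each later group, label them alternately, ending with $1$. For any $A$ with these labels,
$$\sum_{g\le k_0}v(A_g)>b\quad\text{and}\quad\sum_{g>k_0}u(A_g)>b.$$
So Eq. (5) fails both for $k\ge k_0$ and for $k\le k_0$. Thus $\mathcal F$ has VC-dimension at most $d$.

*A distribution for one group.* For $\xi\in\mathbb R^3$, put $z(\tau)=(I[\xi_j\le\tau])_{j\le3}$ and
$$W^-(\xi)=\int_{-\infty}^0u(z(\tau))\,d\tau,\qquad W^+(\xi)=\int_0^\infty v(z(\tau))\,d\tau.$$
Their sum is
$$W(\xi)=|\xi_1-\xi_2|+|\xi_2-\xi_3|+(\xi_1)_++(-\xi_3)_+\ \ge\ \max_j|\xi_j|.$$

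Fix $s=\xi_3-\xi_1$. Integrating $e^{-W}$ over $\xi_2$ contributes $(1+|s|)e^{-|s|}$. Integrating over $\xi_1$ contributes $2+s$ for $s\ge0$, and $(2+|s|)e^{-|s|}$ for $s<0$. Therefore
$$\int_{\mathbb R^3}e^{-W}=\int_0^\infty(1+s)(2+s)(e^{-s}+e^{-2s})\,ds=9.$$

Give $\xi$ the density $e^{-W}/9$. Since $W$ is positively homogeneous of degree one, $W(\xi)$ has density $w^2e^{-w}/2$ and mean $3$. The map $\xi\mapsto(-\xi_3,-\xi_2,-\xi_1)$ exchanges $W^-$ and $W^+$, so each has mean $3/2$.

*A random chain.* Take independent copies $\xi^g$, and give point $(g,j)$ the time $g/\lambda+\xi_j^g$. Let $A(\theta)$ be the set of points with time at most $\theta$. Almost surely, these sets form a maximal chain. Define
$$Y_g(\theta)=u(A(\theta)_g)\,I[\theta<g/\lambda],\qquad Z_g(\theta)=v(A(\theta)_g)\,I[\theta\ge g/\lambda].$$
The chain lies in $\mathcal F$ if $\sum_gY_g(\theta)\le b$ and $\sum_gZ_g(\theta)\le b$ for all $\theta$.

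The function $u(z(\tau))I[\tau<0]$ has at most three nonzero constant pieces, each of height at most three. Its sum over any grid of spacing $1/\lambda$ is thus at most $\lambda W^-(\xi)+9$. Hence, for fixed $\theta$,
$$\sum_gE\,Y_g(\theta)\le3\lambda/2+9.$$
The summands are independent and lie in $[0,3]$. By Chernoff's bound, their sum exceeds $b-3$ with probability $e^{-\Omega_\eta(\lambda)}$, uniformly in $\theta$. The same holds for $Z_g$.

Each sum is a right-continuous step function, and attains its maximum at one of the $4\lambda^2$ times $g/\lambda$ or $g/\lambda+\xi_j^g$. Such a time depends on only one group, and that group contributes at most three. Conditioning on this group and taking a union bound shows that the chain lies in $\mathcal F$ with probability $1-o(1)$.

*Counting.* With probability $1-o(1)$, we also have
$$\sum_gW(\xi^g)\ge(1-\eta)N\quad\text{and}\quad\max_gW(\xi^g)\le\sqrt\lambda.$$
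For large $\lambda$, all these events hold together with probability at least $1/2$. On their intersection, the vector of times has density at most $9^{-N/3}e^{-(1-\eta)N}$, and lies in a fixed cube of side $\Lambda=\lambda+2\sqrt\lambda$.

Each maximal chain occupies volume $\Lambda^N/N!$ in that cube. The number of maximal chains in $\mathcal F$ is therefore at least
$$\tfrac12\,9^{N/3}e^{(1-\eta)N}N!/\Lambda^N\ \ge\ \tfrac12\big(9^{1/3}e^{-\eta}N/\Lambda\big)^N.$$
As $\lambda\to\infty$, we have $N/(\Lambda d)\to1/(1+\eta)$. Taking $\eta$ small proves the claim. ■

**Theorem 4** *We have $9^{1/3}\le\kappa\le2\sqrt e$. In particular, $M(N,d)\le(2\sqrt e\,d)^N$ for all $N,d\ge1$. Moreover, $M(N,d)^{1/N}/d\to\kappa$ whenever $d\to\infty$ and $N/d\to\infty$.*

**Proof** Example 1 gives the lower bound. We next prove the limit. Fix $N_0$ and $d_0$, and put $k=\lfloor d/d_0\rfloor$. Split the $N$ points into $k$ parts of nearly equal sizes $s_j\le s=\lceil N/k\rceil$.

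Within each part, stack blocks of $N_0$ points in a fixed order, and rank each block by an extremal class for $M(N_0,d_0)$. Put the leftover points at the bottom of the part in a fixed order. A shattered set cannot meet two blocks, so each part has cut dimension at most $d_0$.

Allowing all interleavings of the parts gives cut dimension at most $kd_0\le d$. Thus
$$M(N,d)\ge\frac{N!}{\prod_js_j!}\,M(N_0,d_0)^{N/N_0-k}.$$
Since $t!\le et(t/e)^t$, the multinomial coefficient is at least $(N/s)^N(es)^{-k}$. The $N$-th root of this bound is $(1-o(1))k$. Hence
$$\liminf M(N,d)^{1/N}/d\ge M(N_0,d_0)^{1/N_0}/d_0.$$
Taking the supremum over $N_0$ and $d_0$ proves the limit.

For the upper bound, a tie-free ranking is determined by its top half and by its restrictions to the two halves. The top half is a cut. Sauer's lemma and Eq. (1) give, for $j\ge2$,
$$M(2^jd,d)\le2^{2^jd\,\beta(2^{-j})}M(2^{j-1}d,d)^2.$$
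Start from $M(2d,d)\le(2d)!$, and use $\beta(p)\ln2\le p\ln(1/p)+p-p^2/2$ for $p\le1/2$. Summing over $j\ge2$ yields
$$\frac{\ln M(2^Jd,d)}{2^Jd}\le\frac{\ln(2d)!}{2d}+\frac32\ln2+\frac{11}{24}<\frac{\ln(2d)!}{2d}+\frac32.$$
Letting $J,d\to\infty$ gives $\kappa\le(2/e)e^{3/2}=2\sqrt e$. ■

Consequently, Theorem 3 is false with any $C<9^{1/3}$, even for tie-free classes. We have not determined $\kappa$, which leaves the following question.

**Problem 1** *What is the exact value of $\kappa$?*

## 6 Conclusion and Future Work

For classification, uniform convergence forces polynomial growth, and downward closed families are extremal. For the bipartite ranking loss, uniform convergence permits exponential growth, with a base proportional to the cut dimension in the worst case. The best general converse to the condition $G\to0$ on balanced samples is $G(n,n)\le8\ln d+O(1)$.

We proved that partial orders are extremal within a factor $C^N$ under every shattering constraint, and constructed classes showing that such a factor is unavoidable. Our value of $C$ is large, and its optimal value is open, as is that of $\kappa$. Another direction is an analogue of Theorem 3 for rank matrices on unbalanced samples, where Theorem 2 uses only the size of the largest shattered set.
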